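\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{Exact Convergence of Second-Order Nonlocal Adam Dynamics\\ and the Sharp Order of Its Stepsize Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Heredia's second-order integro-differential model of Adam. The known convergence theorem for this model holds on finite horizons, assumes bounds on the trajectory, and leaves a stepsize-dependent residual. We prove global existence and exact convergence at a fixed stepsize, for all averaging parameters and all smooth objectives bounded below, with rates under Polyak--{\L}ojasiewicz and Kurdyka--{\L}ojasiewicz inequalities. Matching counterexamples determine the largest admissible stepsize up to a constant factor. In units of $\epsilon/L$, its order is $(1-\beta_1)^{-1/2}$ when the ratio $(1-\beta_2)/(1-\beta_1)$ stays below $4$, and $1-\beta_1$ when it stays above $4$.
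\end{abstract}

\section{Introduction}

Adam \cite{KB} approaches the problem
\[
\min_{\theta\in\R^d}f(\theta)
\]
through the update $\theta_k=\theta_{k-1}-\alpha\hat m_k/(\sqrt{\hat v_k}+\epsilon)$. Here $\hat m_k$ and $\hat v_k$ are debiased exponential averages of the gradients and of their squares, with parameters $\beta_1,\beta_2\in[0,1)$. By expanding the isotropic version of this recursion to second order in $\alpha$, Heredia \cite{H2} obtained the inertial equation
\begin{equation}\label{eq:model}
\frac{\alpha}{2}\ddot\theta(t)+\dot\theta(t)=-\frac{\hat m(t+\alpha)}{\sqrt{\hat v(t+\alpha)}+\epsilon},
\qquad \theta(0)=\theta_0,\quad\dot\theta(0)=u_0,
\end{equation}
in which the moments are convolutions along the trajectory. Because of the shift by $\alpha$, the force depends on the whole past and also on a short stretch of the future.

Write $\Phi(t)=f(\theta(t))-\inf f$ and $\rho=\max\{\alpha,(\alpha/(1-\beta_1))^2,\alpha/(1-\beta_2)\}$. The main theorem of \cite{H2} concerns small $\alpha$ and a window $[\delta,T-\alpha]$. It gives a dissipation inequality with error $O(\rho T)$. It also gives decay of $\Phi$ down to $O(\rho^2)$ under a Polyak--{\L}ojasiewicz (PL) inequality, and down to $O(\rho^{1/(2\sigma)})$ under a Kurdyka--{\L}ojasiewicz (KL) inequality with exponent $\sigma$. Its hypotheses include $f\in C^4$ and $\beta_1\le\sqrt{\beta_2}$. The solution is assumed to exist, to remain in a compact sublevel set, and to have acceleration bounded independently of $\alpha$. Whether the residuals are really present is left open there.

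We show that they are absent below a threshold on $\alpha L/\epsilon$, where $L$ is the Lipschitz constant of $\nabla f$, and we find the order of that threshold.

\paragraph{Main contributions.}
\begin{itemize}
\item We construct global solutions of \eqref{eq:model} and bound their velocity (Proposition~\ref{prop:wp}).
\item We prove dissipation, PL and KL estimates on $[0,\infty)$ with no residual, for all $\beta_1,\beta_2\in[0,1)$ (Theorem~\ref{thm:main}). Confinement and acceleration bounds are not assumed. Convergence of the gradient to zero needs neither PL nor KL.
\item We show that our stepsize condition is optimal up to a constant factor (Theorem~\ref{thm:sharp}). For each $\vartheta\in(0,1]$, the largest stepsize $\alpha_*$ up to which convergence is guaranteed satisfies
\begin{equation}\label{eq:threshold}
\frac{\alpha_*L}{\epsilon}\asymp
\begin{cases}
(1-\beta_1)^{-1/2},&1-\beta_2\le(4-\vartheta)(1-\beta_1),\\
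1-\beta_1,&1-\beta_2\ge(4+\vartheta)(1-\beta_1),
\end{cases}
\end{equation}
with constants depending only on $\vartheta$. The first regime contains all pairs with $\beta_1\le\sqrt{\beta_2}$.
\item For arbitrary stepsizes, and a range of $(\beta_1,\beta_2)$ containing the usual choices, we bound the residual by $O(\alpha^{1/\sigma})$ uniformly in $\epsilon$ (Theorem~\ref{thm:large}). In the PL case the order $\alpha^2$ is attained.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} specifies the equation and solves it. Section~\ref{sec:conv} contains the convergence theorems, and Section~\ref{sec:sharp} the counterexamples. The appendices prove the energy estimate and the interpolation lemma on which these two sections rest.

\subsection{Related work}

\paragraph{Nonlocal models.}
The closest result is Theorem~1 of \cite{H2}, described above. It treats \eqref{eq:model} as a perturbation of the first-order model of \cite{H1}. The convergence theory of that model is itself conditional on structural assumptions about the flow and its time shift.

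\paragraph{ODE models and Lyapunov functions.}
Belotto da Silva and Gazeau \cite{BG} and Barakat and Bianchi \cite{BB} proved convergence for unshifted first-order systems in $(\theta,m,v)$. They require the averaging rate of $v$ to be at most four times that of $m$, and their energy is the leading term in our computation. Huffman and Cohen \cite{HC} refined this condition for bounded forces and proved it sharp by constructing periodic orbits. Thus the critical ratio $4$ is known for the ODE. Our second counterexample uses the same mechanism as theirs: a fast oscillation feeds $v$ while barely affecting $m$. Below the critical ratio, the ODE results impose no restriction on $L$. For \eqref{eq:model}, inertia and the shift destroy the energy identity, and this produces the threshold $(1-\beta_1)^{-1/2}$. We pass from dissipation to rates by the classical {\L}ojasiewicz method \cite{HJ}.

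\paragraph{Discrete algorithms and counterexamples.}
Ibragimov and Jentzen \cite{IJ} prove convergence of bounded Adam iterates on KL objectives when the stepsizes decay. Our stepsize is constant, and our results concern \eqref{eq:model}. Goujaud, Taylor and Dieuleveut \cite{GTD} obtain counterexamples for the heavy-ball method by prescribing a trajectory and then interpolating an objective. We follow that general strategy, using the $C^{1,1}$ extension theorem \cite{W,LG}.

\section{Well-posedness of the second-order integro-differential equation}\label{sec:model}

For $j=1,2$ put $b_j=1-\beta_j$ and $a_j=1-\sqrt{(2\beta_j-1)_+}\ge b_j$, and abbreviate $b=b_1$. The kernels of \cite{H2}, in units of one step, are
\[
H_j(r)=2b_je^{-r}\,\frac{\sinh(\kappa_jr)}{\kappa_j}\,\mathbf 1_{r\ge0},\qquad\kappa_j^2=2\beta_j-1,
\]
where $\kappa_j$ may be zero or imaginary. The moments in \eqref{eq:model} are
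\[
m(t)=\frac1\alpha\int_0^tH_1\Big(\frac{t-\tau}\alpha\Big)\nabla f(\theta(\tau))\,d\tau,\qquad
v(t)=\frac1\alpha\int_0^tH_2\Big(\frac{t-\tau}\alpha\Big)|\nabla f(\theta(\tau))|^2\,d\tau,
\]
with $\hat m=m/(1-\beta_1^{t/\alpha})$ and $\hat v=v_+/(1-\beta_2^{t/\alpha})$. Here $|\cdot|$ is the Euclidean norm. The positive part matters only if $\beta_2<\frac12$, where the analysis in \cite{H2} assumes $v\ge0$. A \emph{solution} is a curve $\theta\in C^2([0,\infty);\R^d)$ with bounded velocity that satisfies \eqref{eq:model}. No particular bound is presupposed.

\paragraph{Constants.}
Fix $\vartheta\in(0,1]$ throughout. Constants implicit in $\lesssim$, $\asymp$ and, within proofs, $O(\cdot)$ depend at most on $\vartheta$. The letters $c,C$ denote positive constants that may also depend on $\beta_1,\beta_2$.

\paragraph{Kernel bounds.}
Convolution with $H_j$ inverts the operator $y\mapsto y+(y'+\frac12y'')/b_j$, and $\int H_j=1$. If $b_j\le\frac14$, then $a_j=b_j+O(b_j^2)$ and, for $r\ge0$,
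\begin{equation}\label{eq:kernel}
H_j(r)=\frac{b_j}{1-a_j}\big(e^{-a_jr}-e^{-(2-a_j)r}\big),\qquad |H_j'(r)|\lesssim b_j\big(b_je^{-b_jr}+e^{-r}\big).
\end{equation}
For $b_j>\frac14$ we use $|H_j(r)|\le2b_jre^{-a_jr}$. In both cases $|H_j(r)|\lesssim b_je^{-b_jr/2}$. If $\beta_j\ge\frac12$, then $H_j>0$ on $(0,\infty)$. If $\beta_j<\frac12$, then
\begin{equation}\label{eq:step}
\int_0^sH_j=1-e^{-s}\Big(\cos(|\kappa_j|s)+\frac{\sin(|\kappa_j|s)}{|\kappa_j|}\Big)\ge1-\frac2e\qquad(s\ge1).
\end{equation}

\paragraph{Rescaling.}
Let $\nabla f$ be $L$-Lipschitz, and set
\[
h=\frac{\alpha L}{\epsilon},\quad x(s)=\frac L\epsilon\theta(\alpha s),\quad u(s)=\dot\theta(\alpha s),\quad F(x)=\frac L{\epsilon^2}f\Big(\frac{\epsilon x}L\Big),\quad g(s)=\nabla F(x(s)).
\]
Then $\nabla F$ is $1$-Lipschitz. From now on $m=H_1*g$ and $v=H_2*|g|^2$, where $g=0$ for $s<0$. Likewise $\hat m=m/(1-\beta_1^s)$ and $\hat v=v_+/(1-\beta_2^s)$. Define
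\[
\mu=\frac1{(1-\beta_1^s)(\sqrt{\hat v}+1)},\qquad w=\mu m\,\mathbf 1_{s\ge1},\qquad J(r)=2e^{-2(r+1)}\mathbf 1_{r\ge-1}.
\]
Equation \eqref{eq:model} becomes $\frac12u'+u=-w(\cdot+1)$, or
\begin{equation}\label{eq:scaled}
x'=hu,\qquad u(s)=u_0e^{-2s}-\int_1^{s+1}J(s-\tau)w(\tau)\,d\tau .
\end{equation}
In particular $|g'|\le h|u|$ almost everywhere on $(0,\infty)$.

\begin{proposition}\label{prop:wp}
There is an absolute constant $c_1>0$ with the following property. Let $h\le\bar h$, and suppose that $\beta_2\ge\frac12$ or $\bar h\le c_1b$. Then a solution exists for all $(\theta_0,u_0)$, and every solution satisfies
\[
\max\{\sup|u|,\sup|w|\}\le U:=\max\{|u_0|,2C_1\},\qquad C_1=C_1(\beta_1,\beta_2,\bar h).
\]
If $\beta_2\ge\frac12$ and $a_2<2a_1$, then $|w|\le C$ for all $h$. If $\beta_2\ge\frac12$ and $h(1+|u_0|)\le c$, the solution is unique.
\end{proposition}

\begin{proof}
We first show that every input $g$ that is $\ell$-Lipschitz on $[0,\infty)$ gives
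\begin{equation}\label{eq:wbound}
|w(s)|\le C_1+\ell/(2\bar h)\qquad(s\ge1).
\end{equation}

Suppose $\beta_2\ge\frac12$. By Cauchy--Schwarz, the range $r\in[1/N,N]$ contributes at most $C_N\sqrt{v(s)}$ to $m(s)=\int_0^sH_1(r)g(s-r)\,dr$. Some $r_0\in[\frac12,1]$ satisfies $|g(s-r_0)|\le C\sqrt{v(s)}$, so $|g(s-r)|\le C\sqrt{v(s)}+\ell(1+r)$ for all $r\in[0,s]$. Choose $N$ with $\int_{r\notin[1/N,N]}(1+r)|H_1|\le b/(2\bar h)$. Then \eqref{eq:wbound} follows from $|w|\le|m|/(b(\sqrt v+1))$. If also $a_2<2a_1$, then $\int_0^\infty H_1^2/H_2<\infty$, and Cauchy--Schwarz gives $|w|\le C$ directly.

Suppose $\beta_2<\frac12$. By \eqref{eq:step}, $v(s)\ge(1-2/e)|g(s)|^2-O(\ell|g(s)|+\ell^2)$, so $|g|\lesssim\sqrt{v_+}+\ell$. Moreover $|m|\lesssim\min\{1,bs\}(|g|+\ell/b)$ and $1-\beta_1^s\gtrsim\min\{1,bs\}$. Hence $|w|\lesssim1+\ell/b$, which gives \eqref{eq:wbound} for small $c_1$.

Now consider the functions $u$ with $|u|\le U$ and Lipschitz constant at most $4U$. They form a convex set that is compact for locally uniform convergence. Given such a $u$, compute $x,g,w$ and then the right side of the formula for $u$ in \eqref{eq:scaled}. This map is continuous, since its output on $[0,T]$ depends continuously on the input on $[0,T+1]$. It preserves the set, because $|w|\le C_1+U/2\le U$ and $\int_1^{s+1}J(s-\tau)\,d\tau=1-e^{-2s}$. The Schauder--Tychonoff theorem gives a solution. Every solution obeys $\sup|u|\le\max\{|u_0|,C_1+\frac12\sup|u|\}$, which proves the bound.

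For uniqueness take $\bar h=1$, consider two solutions, and put $\Delta=\sup_se^{-s}|u-\tilde u|$. Then $|g-\tilde g|\le h\Delta e^s$. Minkowski's inequality gives $|m-\tilde m|+|\sqrt v-\sqrt{\tilde v}|\le Ch\Delta e^s$, so $|w-\tilde w|\le C(1+U)h\Delta e^s$. By \eqref{eq:scaled}, $\Delta\le C(1+|u_0|)h\Delta$, and so $\Delta=0$ if $c$ is small.
\end{proof}

The results below apply to every solution and do not use uniqueness.

\section{Stability and exact convergence}\label{sec:conv}

\paragraph{Assumptions.}
In this section $f:\R^d\to\R$ is bounded below and $\nabla f$ is $L$-Lipschitz. We write
\[
E_0=\Phi(0)+\alpha\epsilon(1+|u_0|^2),\qquad G_0=\epsilon+\sqrt{LE_0},\qquad
\Theta=\begin{cases}b^{-1/2},&b_2\le(4-\vartheta)b,\\ b,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:main}
There is $c_0>0$, depending only on $\vartheta$, such that the following holds. Let $\beta_1,\beta_2\in[0,1)$ and $\alpha L/\epsilon\le c_0\Theta$. Then \eqref{eq:model} has a solution for all $(\theta_0,u_0)$, and every solution has these properties.
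\begin{enumerate}
\item \textbf{Dissipation.} As $t\to\infty$, both $\nabla f(\theta(t))$ and $\dot\theta(t)$ tend to zero, and $f(\theta(t))$ has a limit $f_\infty$. Moreover,
\[
\sup_{t\ge0}\Phi(t)+\epsilon\int_0^\infty|\dot\theta|^2\,dt+\frac1{G_0}\int_0^\infty|\nabla f(\theta)|^2\,dt\le CE_0 .
\]
\item \textbf{PL case.} Suppose $\frac12|\nabla f(\theta(t))|^2\ge\mu_{\rm PL}\Phi(t)$ for all $t$, with $0<\mu_{\rm PL}\le L$. Then $\theta(t)$ converges to a minimizer $\theta^*$. With $\omega=c\mu_{\rm PL}/G_0$, for all $t\ge0$,
\[
\Phi(t)\le CE_0e^{-\omega t},\qquad|\theta(t)-\theta^*|\le C\sqrt{E_0/(\epsilon\omega)}\;e^{-\omega t/2}.
\]
\item \textbf{KL case.} Suppose $|\nabla f(\theta(t))|\ge C_{\rm KL}|f(\theta(t))-f_\infty|^\sigma$ for $t\ge t_0$, with $C_{\rm KL}>0$ and $\sigma\in(0,1)$. Then the trajectory has finite length and converges to a critical point $\theta^*$. The convergence is exponential if $\sigma\le\frac12$. If $\sigma>\frac12$, then for $t\ge t_0$,
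\[
|f(\theta(t))-f_\infty|\le C'(1+t-t_0)^{-\frac1{2\sigma-1}},\qquad
|\theta(t)-\theta^*|\le C'(1+t-t_0)^{-\frac{1-\sigma}{2\sigma-1}},
\]
where $C'$ is independent of $\alpha$ and $t_0$.
\end{enumerate}
\end{theorem}

Since the force looks both backward and forward in time, we measure dissipation by a two-sided average. In the rescaled variables, let $\phi(s)=F(x(s))-\inf F$, $Q=w\cdot m=|w||m|$ and $\gamma=b/4$. Define
\begin{equation}\label{eq:Y}
Y(s)=N_0(1+|u_0|+|g(0)|)^2e^{-\gamma s}+\int_1^\infty e^{-\gamma|s-\tau|}Q(\tau)\,d\tau .
\end{equation}
The integral is finite because $w$ is bounded and $m$ grows at most linearly. Note that $Y(s)\le e^{\gamma|s-\tau|}Y(\tau)$. The following estimate is proved in Appendix~\ref{app:energy}.

\begin{proposition}\label{prop:energy}
One can choose $c_0=c_0(\vartheta)$, and $N_0,s_1$ depending only on $(\beta_1,\beta_2,\vartheta)$, so that the following holds when $h\le c_0\Theta$. Proposition~\ref{prop:wp} applies with $U\le C(1+|u_0|)$, and every solution satisfies
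\begin{gather}
|u(s)|^2\le CY(s),\qquad|g(s)-m(\tau)|^2\le Ce^{|s-\tau|}Y(\tau)\qquad(s\ge0,\ \tau\ge1),\label{eq:point}\\
\phi(T)+ch\int_S^TY\le\phi(S)+Ch\big(Y(S)+Y(T)\big)\qquad(s_1\le S\le T).\label{eq:key}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $E=LE_0/\epsilon^2=\phi(0)+h(1+|u_0|^2)$ and $G=G_0/\epsilon=1+\sqrt E$. We use $h\le C$ and the standard inequality $|g|^2\le2\phi$.

\medskip\noindent\textbf{Item 1: dissipation.}
The velocity bound gives $Y(s)\le C(1+|u_0|+|g(0)|)^2(1+s)$ and $\phi(s)\le2\phi(0)+(hUs)^2$. Hence $\phi+hY\le CE$ on $[0,s_1]$.

Let $X(T)=\int_{s_1}^TY$. By \eqref{eq:key} and $\phi\ge0$, we have $X\le CE/h+CX'$. If $X$ were unbounded, it would therefore grow exponentially. This is impossible, since $Y$ grows at most linearly. Thus
\[
Z(s):=h\int_s^\infty Y<\infty .
\]
Since $Y(\tau)\ge e^{-|\tau-s|}Y(s)$, we have $hY\le Z$, and so $Y\to0$. Now \eqref{eq:key} gives $\limsup\phi\le\phi(S)+ChY(S)$ for every $S\ge s_1$. Hence $\phi$ has a limit $\phi_\infty$. Taking $S=s_1$ in \eqref{eq:key} and letting $T\to\infty$ gives $Z(0)\le CE$. Using \eqref{eq:key} again gives $\sup\phi\le CE$.

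It follows that $\sup|g|\le C\sqrt E$. Therefore $1/\mu\le CG$ and $|m|^2\le CGQ$ on $[1,\infty)$. Averaging \eqref{eq:point} over $\tau\in[s+1,s+2]$ yields
\begin{equation}\label{eq:gY}
|g|^2\le CGY,\qquad|u|^2\le CY.
\end{equation}
In the original variables, these bounds are item 1.

We record two more consequences. Let $\Psi=\phi-\phi_\infty$. Letting $T\to\infty$ in \eqref{eq:key} gives $cZ(S)\le\Psi(S)+ChY(S)$, and in particular $\Psi\ge-CZ$ on $[s_1,\infty)$. Together with \eqref{eq:key}, this shows that
\begin{equation}\label{eq:tail}
Z(S)\le C\big(|\Psi(S)|+hY(S)\big),\qquad|\Psi(T)|\le|\Psi(S)|+CZ(S)\qquad(s_1\le S\le T).
\end{equation}

\medskip\noindent\textbf{Item 2: the PL case.}
Here $\phi_\infty=0$. With $\chi=\mu_{\rm PL}/L\le1$, \eqref{eq:gY} gives $|\Psi|\le CGY/\chi$. By \eqref{eq:tail},
\[
Z'=-hY\le-\nu Z\quad\text{on }[s_1,\infty),\qquad\nu=ch\chi/G=\alpha\omega.
\]
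Since $\nu s_1\le C$, we get $Z(s)\le CEe^{-\nu s}$ for all $s\ge0$. Also $\nu\int_S^\infty|\Psi|\le CZ(S)$. For $T\ge s_1+1/\nu$, average the second inequality in \eqref{eq:tail} over $S\in[T-1/\nu,T]$. The result is
\[
|\Psi(T)|\le CZ(T-1/\nu)\le CEe^{-\nu T}.
\]
For smaller $T$ the last bound follows from item 1. Finally, $\epsilon\int_t^\infty|\dot\theta|^2\le CE_0e^{-\omega t}$ by \eqref{eq:gY}. Apply Cauchy--Schwarz on consecutive intervals of length $1/\omega$ and sum. This bounds $\int_t^\infty|\dot\theta|$, and hence $|\theta(t)-\theta^*|$, as claimed.

\medskip\noindent\textbf{Item 3: the KL case.}
Let $S_0=\max\{s_1,t_0/\alpha\}$. If $\sigma\le\frac12$, the boundedness of $\Psi$ gives $|g|^2\ge2\chi|\Psi|$ on $[S_0,\infty)$ for some $\chi\in(0,1]$. The preceding argument then applies from time $S_0$ on.

Let $\sigma>\frac12$, and let $c',C'$ denote constants independent of $\alpha$ and $t_0$. By item 1 and \eqref{eq:Y}, $Y\le C'$. By \eqref{eq:gY} and \eqref{eq:tail}, $|\Psi|+Z\le C'Y^{1/(2\sigma)}$ on $[S_0,\infty)$. Thus $Z'\le-c'hZ^{2\sigma}$, and
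\[
Z(s)\le C'\big(1+h(s-S_0)\big)^{-1/(2\sigma-1)}.
\]
Suppose $y=h(T-S_0)\ge1$. Some $S\in[\frac12(S_0+T),T]$ satisfies
\[
Y(S)\le\frac2yZ\Big(\frac{S_0+T}2\Big)\le C'y^{-2\sigma/(2\sigma-1)}.
\]
Using this $S$ in \eqref{eq:tail} gives $|\Psi(T)|\le C'y^{-1/(2\sigma-1)}$. For earlier times use item 1. As $hs=Lt/\epsilon$ and $hs_1\le C$, this is the first rate. By \eqref{eq:gY}, $\int_t^\infty|\dot\theta|^2$ decays at the same rate. Cauchy--Schwarz on dyadic intervals of $1+t-t_0$ gives finite length and the second rate.
\end{proof}

Theorem~\ref{thm:main} covers the setting of \cite{H2}. There $f\in C^4$, and the trajectory stays in the compact set $\{f\le f(\theta_0)\}$. Blend $f$ into the constant $f(\theta_0)$ outside a neighborhood of this set. The gradient becomes globally Lipschitz, while the infimum and the trajectory are unchanged. The dissipation in \cite{H2} is measured by an exponential average of the gradient, whose $L^2$ norm is at most that of the gradient. So all three residuals disappear for small fixed $\alpha$. Also, $\beta_1\le\sqrt{\beta_2}$ implies $b_2\le2b$, so these parameters enjoy the larger threshold $\Theta=b^{-1/2}$.

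\begin{corollary}
In Theorem~\ref{thm:main}, suppose that $f$ is also coercive, and real analytic or semialgebraic. Then every solution has finite length and converges to a critical point.
\end{corollary}

\begin{proof}
By item 1 the trajectory is bounded, and its cluster points form a compact set of critical points at level $f_\infty$. Near each of them, the {\L}ojasiewicz inequality gives $|\nabla f|\ge C_{\rm KL}|f-f_\infty|^\sigma$ for some $C_{\rm KL}>0$ and $\sigma<1$; see \cite{HJ,BB}. A finite cover gives the hypothesis of item 3.
\end{proof}

When $\epsilon$ is tiny, practical stepsizes exceed the threshold, and one needs estimates that do not deteriorate as $\epsilon\to0$. The next theorem provides them. Its hypothesis holds whenever $\beta_2\ge\max\{\frac12,\beta_1\}$.

\begin{theorem}\label{thm:large}
Let $\beta_2\ge\frac12$ and $a_2<2a_1$, and let $\alpha,\epsilon>0$ be arbitrary. For a suitable $C$, put
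\[
r_\alpha=C\alpha L(1+|u_0|),\qquad t_\alpha=C\alpha\log\big(2+|u_0|+\epsilon/(\alpha L)\big).
\]
At every time $t\ge t_\alpha$ with $|\nabla f(\theta(t))|\ge r_\alpha$, a solution satisfies
\begin{equation}\label{eq:descent}
\dot\Phi\le-\frac{|\nabla f(\theta)|^2}{2(|\nabla f(\theta)|+\epsilon)}.
\end{equation}
Hence $\liminf_{t\to\infty}|\nabla f(\theta(t))|\le r_\alpha$. If $|\nabla f(\theta)|\ge C_{\rm KL}\Phi^\sigma$ along the trajectory, then $\Phi(t)\le(r_\alpha/C_{\rm KL})^{1/\sigma}$ for all large $t$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:wp} and \eqref{eq:scaled}, $|w|\le C$ and $g$ is $\ell$-Lipschitz with $\ell=Ch(1+|u_0|)$. Fix $s$, and write $g_s=g(s)$ and $p=g_s/(1+|g_s|)$. Compare the moments with those of the constant input $g_s$, using Minkowski's inequality for $\sqrt v$. For $\tau\ge1$ this gives
\[
|\hat m(\tau)-g_s|+\big|\sqrt{\hat v(\tau)}-|g_s|\big|\le Ce^{-c\tau}|g_s|+C\ell(1+|\tau-s|).
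\]
We also have the identity $(1+|g_s|)(w-p)=\hat m-g_s+w\,(|g_s|-\sqrt{\hat v})$. Inserting both into \eqref{eq:scaled}, we obtain
\[
|u(s)+p|\le|u_0|e^{-2s}+Ce^{-cs}|p|+\frac{C\ell}{1+|g_s|}.
\]
If $|g_s|\ge\max\{6C\ell,h\}$ and $s\ge t_\alpha/\alpha$, each term is at most $|p|/6$. Then $\phi'=hg_s\cdot u\le-h|g_s||p|/2$, which is \eqref{eq:descent}. The bound on the lower limit follows from $\Phi\ge0$. Under the last hypothesis, after time $t_\alpha$, $\Phi$ decreases at a rate bounded away from zero whenever it is at or above the stated level. It therefore reaches that level and never exceeds it again.
\end{proof}

The order $\alpha^{1/\sigma}$ is the square of the KL residual in \cite{H2}.

\section{Sharpness of the stepsize threshold}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
There is $C_0$, depending only on $\vartheta$, with the following property. Let $\alpha,\epsilon,L>0$ and $\beta_1,\beta_2\in[0,1)$ satisfy one of these conditions:
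\begin{enumerate}
\item $\alpha L/\epsilon\ge C_0b^{-1/2}$;
\item $\alpha L/\epsilon\ge C_0b$ and $b_2\ge(4+\vartheta)b$.
\end{enumerate}
Then there are a function $f:\R^5\to\R$ and a solution of \eqref{eq:model} with $\inf_{t\ge0}|\nabla f(\theta(t))|>0$. The function is bounded below, has $L$-Lipschitz gradient, and satisfies a PL inequality on all of $\R^5$. In case 1, moreover, $L/\mu_{\rm PL}\le C$ and
\[
|\nabla f(\theta(t))|\gtrsim\sqrt b\,\alpha L,\qquad\Phi(t)\gtrsim bL\alpha^2\qquad(t\ge0).
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:sharp} together give \eqref{eq:threshold}. Case 1 also shows that the orders $\alpha L$ and, for PL objectives, $L\alpha^2$ in Theorem~\ref{thm:large} cannot be lowered.

We first choose the gradient as a function of time and then construct the objective. Take $\alpha=1$ and denote the stabilizer by $\epsilon'$. For a periodic $g:\R\to\R^4$, define its steady response by convolutions on the whole line:
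\[
m_\infty=H_1*g,\qquad v_\infty=H_2*|g|^2,\qquad u_\infty=-J*\frac{m_\infty}{\sqrt{v_\infty}+\epsilon'} .
\]
Let $\langle\cdot\rangle$ denote the mean over a period. The next lemma is proved in Appendix~\ref{app:real}.

\begin{lemma}\label{lem:real}
Let $g$ be periodic, $C^1$ and nowhere zero, with $v_\infty>0$. Suppose that, for some $M\ge1$ and $\Lambda>0$,
\[
\langle g\cdot u_\infty\rangle=0,\qquad u_\infty\cdot e_4>0,\qquad|u_\infty|\le M\,u_\infty\cdot e_4,\qquad|g'|\le\Lambda\,u_\infty\cdot e_4 .
\]
Then there are $F:\R^5\to\R$ and a solution $x$ of \eqref{eq:model}, with objective $F$, stepsize $1$ and stabilizer $\epsilon'$, such that $\nabla F(x(s))=(g(s),0)$ for all $s\ge0$. The function $F$ is bounded below and globally PL, and $\operatorname{Lip}(\nabla F)\lesssim M\Lambda$. If $|g|$ is constant, the PL constant can be chosen to depend only on $g,M,\Lambda,\beta_1,\beta_2$, uniformly for $\epsilon'\in(0,1]$.
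\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose that for every $\epsilon'\in(0,\epsilon_0]$ the lemma provides an example with $\operatorname{Lip}(\nabla F)\le L_0$. If $h\ge L_0/\epsilon_0$, choose $\epsilon'=L_0/h$ and put
\[
f(\theta)=\frac{\alpha^2L}{L_0}F(\theta/\alpha),\qquad\theta(t)=\alpha x(t/\alpha).
\]
This is an example for $(\alpha,\epsilon,L)$, with $|\nabla f(\theta(t))|=\alpha L|g(t/\alpha)|/L_0$. It therefore suffices to obtain $\epsilon_0\asymp1$, together with $L_0\asymp b^{-1/2}$ in case 1 and $L_0\asymp b$ in case 2. Identify $\R^4$ with $\mathbb C\times\R^2$.

\medskip\noindent\textbf{Case 1: a rotating gradient.}
Convolution with $J*H_1$ multiplies $e^{2\pi is}$ by
\[
\lambda=\frac b{(1+\pi i)(b-2\pi^2+2\pi i)} .
\]
The denominator has modulus $\asymp1$ and real part $b-4\pi^2$. Hence $|\lambda|\asymp-\operatorname{Re}\lambda\asymp b$. Set $k=\sqrt{-\operatorname{Re}\lambda}\asymp\sqrt b$ and $g(s)=(e^{2\pi is},0,-k)$. Then $v_\infty=1+k^2$ and
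\[
u_\infty(s)=\frac{(-\lambda e^{2\pi is},0,k)}{\sqrt{1+k^2}+\epsilon'},\qquad g\cdot u_\infty\equiv0 .
\]
For all $\epsilon'\le1$ the lemma applies with $M\asymp1$ and $\Lambda\asymp b^{-1/2}$. The additional claims follow because $|g|\ge1$ is constant and $\Phi\ge|\nabla f|^2/(2L)$.

\medskip\noindent\textbf{Case 2: a modulated second moment.}
The mechanism here is that of \cite[Proposition~2.11]{HC}. Let $\varrho=b_2/b\ge4+\vartheta$. Fix a smooth positive $2\pi$-periodic function $V$ with $V'/V\ge-(4+\vartheta/2)$, with equality on some interval. Then $V+V'/\varrho\ge\vartheta V/10$. Fix a smooth $2\pi$-periodic $P\not\equiv0$ supported in that interval and its translates, and let $p=P+P'$. Integration by parts gives
\[
\Big\langle\frac{pP}{\sqrt V}\Big\rangle=\Big\langle\frac{P^2}{\sqrt V}\Big(1+\frac{V'}{4V}\Big)\Big\rangle=-\frac\vartheta8\Big\langle\frac{P^2}{\sqrt V}\Big\rangle=:-k_*^2\langle V^{-1/2}\rangle,\qquad k_*>0 .
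\]
Scale $P$ down so that $p^2+4k_*^2\le\vartheta V/20$. These choices depend only on $\vartheta$. For $k\in[k_*/2,2k_*]$ and a positive integer $N$, define
\[
A=\sqrt{V+V'/\varrho-p^2-k^2},\qquad g(s)=\big(A(y)e^{iNy},\,p(y),\,-k\big),\qquad y=bs .
\]
The function $A$ is bounded in $C^2$ uniformly in $\varrho$ and $k$, and $|g|^2=V+V'/\varrho>0$.

The operator inverted by $H_2$ sends $V(bs)$ to $|g|^2+O(b)$. The operator inverted by $H_1$ sends $(Ae^{iNy}/(iN),P,-k)$ to $g+O(1/N+bN)$. Since $\int|H_j|\lesssim1$,
\[
v_\infty=V+O(b),\qquad m_\infty=(0,P,-k)+O(1/N+bN).
\]
The kernel $J$ is a probability density, and $V,P$ have $s$-derivatives $O(b)$. Therefore, when $\eta=1/N+bN+\epsilon'$ is small, we have $v_\infty>0$ and
\[
u_\infty=\frac{(0,-P,k)}{\sqrt V}+O(\eta),\qquad\langle g\cdot u_\infty\rangle=(k_*^2-k^2)\langle V^{-1/2}\rangle+O(\eta).
\]
Choose $N$ large and then $b_0,\epsilon_0$ small, all depending only on $\vartheta$. For $b\le b_0$ and $\epsilon'\le\epsilon_0$, we then have $u_\infty\cdot e_4\gtrsim1$, and the mean has opposite signs at $k=k_*/2$ and $k=2k_*$. By continuity it vanishes for some $k$. Since $|g'|\lesssim b$, the lemma applies with $M\asymp1$ and $\Lambda\asymp b$. If $b>b_0$, then $b\asymp b^{-1/2}$, and case 1 applies after increasing $C_0$.
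\end{proof}

\section{Conclusions}

The second-order nonlocal model of Adam converges exactly at small fixed stepsizes, for all averaging parameters. The relation between $\beta_1$ and $\beta_2$ determines how small the stepsize must be: the threshold changes by a factor of order $(1-\beta_1)^{-3/2}$ across the ratio $4$. Above the threshold a residual can occur. In the range of Theorem~\ref{thm:large}, its worst-case order on PL objectives is $\alpha^2$.

We have not determined the best constants in \eqref{eq:threshold}, nor the order of the threshold at the ratio $4$ itself. Our counterexamples use a chosen initial velocity and have unbounded trajectories, so they leave open whether coercive objectives allow larger steps. Finally, the first counterexample oscillates once per Adam step. The exponent $-\frac12$ is thus a property of the continuous model, and we do not claim it for the discrete algorithm.

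\appendix

\section{Appendix: The energy estimate}\label{app:energy}

We prove Proposition~\ref{prop:energy}.

\paragraph{Setting.}
Let $\delta\le\min\{c_1,1/24\}$ be a small positive number, to be fixed in terms of $\vartheta$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $\delta$. With $c_0=\delta^{5/2}$, the condition $h\le c_0\Theta$ implies one of the following:
\[
\text{(I)}\quad h\le\delta b;\qquad\qquad\text{(II)}\quad b\le\delta,\quad b_2\le(4-\vartheta)b,\quad h\le\delta b^{-1/2}.
\]
Indeed, $\delta^{5/2}b^{-1/2}\le\delta b$ when $b>\delta$. In case (II), $b_2<\frac14$. So Proposition~\ref{prop:wp} applies in both cases and gives $U\le C(1+|u_0|)$.

Choose $s_0\ge2$ with $\beta_1^{s_0}\le\frac12$, so that $\mu\le2$ on $[s_0,\infty)$. In case (II), \eqref{eq:kernel} gives $H_2'+a_2H_2\ge0$, so $e^{a_2s}v$ is nondecreasing. In particular $v$ vanishes at most on an initial interval, and $\sqrt v$ is locally absolutely continuous with $(\sqrt v)'\ge-\frac{a_2}2\sqrt v$. For small $\delta$ we have $a_2/2\le(2-3\vartheta/8)b$. The factor $1-\beta_1^s$ increases, and the logarithmic derivative of $1-\beta_2^s$ tends to zero. After increasing $s_0=s_0(\beta_1,\beta_2,\vartheta)$, we therefore have in case (II)
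\begin{equation}\label{eq:mu}
\mu'\le(2-\vartheta/4)\,b\mu\qquad\text{a.e.\ on }[s_0,\infty).
\end{equation}

Put $s_1=s_0+b^{-1/4}$ and $\bar H(r)=\int_r^\infty H_1$ for $r\ge0$, so that $|\bar H(r)|\lesssim e^{-br/2}$. Functions are extended by zero outside their domains, and $g'$ is the derivative on $(0,\infty)$. Introduce the weighted norms
\[
\|y\|_s^2=\int_0^\infty e^{-\gamma|s-\tau|}|y(\tau)|^2\,d\tau .
\]
Minkowski's inequality gives
\begin{equation}\label{eq:young}
\|K*y\|_s\le\|y\|_s\int|K(r)|e^{\gamma|r|/2}\,dr .
\end{equation}

The four functions $u_0e^{-2s}$, $g(0)\bar H$, $g(0)H_1'$ and $w\mathbf 1_{[1,s_1]}$ are bounded by $C(1+|u_0|+|g(0)|)e^{-bs/2}$. Choose $N_0$ in \eqref{eq:Y} so large that each of them satisfies
\begin{equation}\label{eq:init}
|y(s)|+\|y\|_s\le\delta b\sqrt{Y(s)}\qquad(s\ge0).
\end{equation}

\paragraph{Pointwise bounds.}
On $[s_0,\infty)$ we have $|w|^2\le2Q$. Hence \eqref{eq:scaled}, \eqref{eq:young}, \eqref{eq:init} and Cauchy--Schwarz give
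\begin{equation}\label{eq:wu}
\|w\|_s+\|u\|_s+|u(s)|\lesssim\sqrt{Y(s)} .
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:track}
g-m=g(0)\bar H+\bar H*g' .
\end{equation}
Since $|g'|\le C\sqrt Y$, we obtain $|g(\tau)-m(\tau)|\le C\sqrt{Y(\tau)}$ and $|g(s)-g(\tau)|\le Ce^{|s-\tau|/2}\sqrt{Y(\tau)}$. This proves \eqref{eq:point}.

\paragraph{Integrals over a window.}
Fix $I=[S,T]\subset[s_1,\infty)$, and set $D=\gamma\int_IY$ and $B=Y(S)+Y(T)$. For $y\ge0$ of polynomial growth, the function $\tilde y=e^{-\gamma|\cdot|}*y$ satisfies $\tilde y''=\gamma^2\tilde y-2\gamma y$ and $|\tilde y'|\le\gamma\tilde y$. Hence
\[
\Big|\int_Iy-\frac\gamma2\int_I\tilde y\Big|\le\frac{\tilde y(S)+\tilde y(T)}2.
\]
Applying this to $Q$, and to squares followed by Cauchy--Schwarz, we get
\begin{equation}\label{eq:window}
\int_IQ\ge\frac D2-B,\qquad\int_I|y_1||y_2|\le M_1M_2(D+B)\quad\text{if }\|y_i\|_s\le M_i\sqrt{Y(s)}\text{ for all }s .
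\end{equation}

\paragraph{Moving the shift onto the gradient.}
For $\tau\ge1$ let $\mathcal Ay(\tau)=\int J(r)y(\tau+r)\,dr$. We claim that
\begin{equation}\label{eq:work}
\Big|\phi(S)-\phi(T)-h\int_Iw\cdot\mathcal Ag\Big|\le ChB .
\end{equation}
Insert \eqref{eq:scaled} into $\phi'=hg\cdot u$. The term containing $u_0$ contributes at most $ChY(S)$, since $|g(s)|\le|g(0)|+hUs$. The remaining difference is at most $h\iint J(s-\tau)|g(s)||w(\tau)|$, taken over the pairs for which exactly one of $s,\tau$ lies in $I$. For these pairs, $|s-\tau|\ge\operatorname{dist}(\tau,\{S,T\})$. By \eqref{eq:point} and $|w|^2\le Q/b$,
\[
J(s-\tau)|g(s)||w(\tau)|\le Ce^{-3|s-\tau|/2}\big(Q(\tau)+Y(\tau)\big).
\]
Integrating first in $s$ and then in $\tau$ proves \eqref{eq:work}. Thus \eqref{eq:key} follows once we show that
\begin{equation}\label{eq:goal}
\int_Iw\cdot\mathcal Ag\ge cD-CB .
\end{equation}

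\paragraph{Case (I).}
On $[1,\infty)$ we have $|\mathcal Ag-g|\lesssim e^{-|\cdot|}*|g'|$. Together with \eqref{eq:young}--\eqref{eq:track}, this yields
\[
\|(\mathcal Ag-m)\mathbf 1_{[1,\infty)}\|_s\lesssim(h/b+\delta b)\sqrt{Y(s)}\lesssim\delta\sqrt{Y(s)} .
\]
By \eqref{eq:window}, $\int_Iw\cdot\mathcal Ag\ge D/2-B-O(\delta)(D+B)$. This is \eqref{eq:goal} for small $\delta$.

\paragraph{Case (II): cancellation between inertia and the shift.}
The density $J$ has first moment $-\frac12$ and second moment $\frac12$. Taylor's formula gives
\[
\mathcal Am=m-\tfrac12m'+R,\qquad|R|\lesssim e^{-|\cdot|}*|m''| .
\]
Integration by parts gives $\frac12\mathcal Am''=\mathcal Am'-m'(\cdot-1)$. Hence
\[
\mathcal A\big(m'+\tfrac12m''\big)(\tau)=m'(\tau)+\int m'(\tau+r)\,\Pi(dr),\qquad\Pi=2J\,dr-\boldsymbol\delta_{-1}-\boldsymbol\delta_0 ,
\]
where $\boldsymbol\delta_r$ is the Dirac mass at $r$. The moments of $\Pi$ of orders $0$, $1$ and $2$ all vanish. Therefore
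\[
q(r)=\frac12\int_{(-\infty,r]}(r-r')^2\,\Pi(dr')=-\frac12\int_{(r,\infty)}(r-r')^2\,\Pi(dr')
\]
is $C^1$, vanishes for $r\le-1$, and satisfies $q'''=\Pi$ and $|q|+|q'|+|q''|\lesssim e^{-|r|}$. For $\tau\ge1$ set $z(\tau)=-\int m''(\tau+r)q(r)\,dr$. Then
\[
z''(\tau)=-\int m''(\tau+r)q''(r)\,dr=\int m'(\tau+r)\,\Pi(dr),\qquad|z|+|z'|\lesssim e^{-|\cdot|}*|m''| .
\]
Since $bg=bm+m'+\frac12m''$, we have shown that
\[
b\,\mathcal Ag=bm+(1-b/2)m'+bR+z''.
\]
Multiply by $w=\mu m$ and integrate by parts:
\begin{equation}\label{eq:identity}
\begin{aligned}
b\int_Iw\cdot\mathcal Ag={}&b\int_IQ-\frac{1-b/2}2\int_I\mu'|m|^2+\int_I\big(b\,w\cdot R+\mu\,m''\cdot z\big)\\
&+\int_I\mu'\big(m'\cdot z-m\cdot z'\big)+\Big[\frac{1-b/2}2Q+w\cdot z'-\mu\,m'\cdot z\Big]_S^T .
\end{aligned}
\end{equation}

\paragraph{Case (II): bounds on the derivatives of $m$.}
We have $m''=g(0)H_1'+H_1'*g'$. By \eqref{eq:kernel}, $\int|H_1'|e^{\gamma r/2}\,dr\lesssim b$. Since $hb\le\delta\sqrt b$, \eqref{eq:young}--\eqref{eq:wu} give
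\begin{equation}\label{eq:L2}
\|m''\|_s+\|z\|_s+\|R\|_s\lesssim\delta\sqrt b\,\sqrt{Y(s)} .
\end{equation}

The function $\mu$ can fall abruptly, so the terms containing $\mu'$ require pointwise bounds. Let $s\ge s_1$, $l=b^{-1/4}$ and $I_s=[s-l,s]$. By \eqref{eq:mu}, $\mu(s)\lesssim\mu(\tau)$ for $\tau\in I_s$. Hence $\mu(s)\int_{I_s}|m|^2\lesssim Y(s)$. By \eqref{eq:L2}, $\int_{I_s}|m''|^2\lesssim bY(s)$. The Sobolev inequality on an interval of length $l$ reads
\[
|m(s)|+l|m'(s)|\lesssim l^{-1/2}\|m\|_{L^2(I_s)}+l^{3/2}\|m''\|_{L^2(I_s)} .
\]
It follows that on $[s_1,\infty)$,
\begin{equation}\label{eq:sup1}
\sqrt\mu\,|m|\lesssim b^{1/8}\sqrt Y,\qquad\sqrt\mu\,|m'|\lesssim b^{3/8}\sqrt Y .
\end{equation}
With \eqref{eq:init} and \eqref{eq:scaled}, this gives $|w|+|u|\lesssim b^{1/8}\sqrt Y$ on $[0,\infty)$. Returning to the formula for $m''$, we obtain
\begin{equation}\label{eq:sup2}
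|m''|+|z|+|z'|\lesssim\delta b^{5/8}\sqrt Y .
\end{equation}

Next we bound the variation of $\mu$. On $I$ we have $\sqrt\mu\le\sqrt2$ and $(\sqrt\mu)'\le2b$, so $|(\sqrt\mu)'|\le4b-(\sqrt\mu)'$. Multiply by $Y$, integrate by parts, and use $|Y'|\le\gamma Y$. This gives
\begin{equation}\label{eq:var}
\int_I\frac{|\mu'|}{\sqrt\mu}\,Y\lesssim D+B .
\end{equation}

\paragraph{Case (II): conclusion.}
The boundary term in \eqref{eq:identity} is $O(B)$, by \eqref{eq:sup1} and \eqref{eq:sup2}. By \eqref{eq:wu}, \eqref{eq:window} and \eqref{eq:L2},
\[
\int_I\big(b|w||R|+\mu|m''||z|\big)\lesssim\delta b(D+B).
\]
By \eqref{eq:sup1}--\eqref{eq:var},
\[
\int_I|\mu'|\big(|m'||z|+|z'|^2\big)\lesssim\delta b(D+B).
\]
For the remaining product use $|m\cdot z'|\le\frac\vartheta{32}|m|^2+\frac8\vartheta|z'|^2$. By \eqref{eq:mu}, the total coefficient of $|m|^2$ is then
\[
b\mu-\frac{1-b/2}2\mu'-\frac\vartheta{32}|\mu'|\ge b\mu-\Big(\frac12+\frac\vartheta{32}\Big)(\mu')_+\ge\frac\vartheta{16}\,b\mu .
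\]
Dividing \eqref{eq:identity} by $b$, we arrive at
\[
\int_Iw\cdot\mathcal Ag\ge\frac\vartheta{16}\int_IQ-O(\delta)D-CB .
\]
By \eqref{eq:window}, this is \eqref{eq:goal} once $\delta$ is small in terms of $\vartheta$. \qed

\section{Appendix: Realizing a gradient signal by a PL objective}\label{app:real}

We prove Lemma~\ref{lem:real}. We use the following form of the $C^{1,1}$ extension theorem \cite{W,LG}. Suppose that $W:\Gamma\to\R$ and $g:\Gamma\to\R^d$, defined on a set $\Gamma\subset\R^d$, satisfy
\[
|g(x)-g(y)|\le K|x-y|,\qquad|W(y)-W(x)-g(x)\cdot(y-x)|\le K|x-y|^2\qquad(x,y\in\Gamma).
\]
Then some $F_0\in C^1(\R^d)$ has $F_0=W$ and $\nabla F_0=g$ on $\Gamma$, and $\operatorname{Lip}(\nabla F_0)$ is at most an absolute constant times $K$.

\paragraph{The trajectory.}
Compute $\hat m,\hat v$ from the input $g\mathbf 1_{[0,\infty)}$, and let $w=\hat m/(\sqrt{\hat v}+\epsilon')$ on $[1,\infty)$. Define $u$ by \eqref{eq:scaled}, with $u_0$ a positive multiple of $e_4$. The function $u-u_0e^{-2s}$ is bounded and does not depend on $u_0$. Since $\min v_\infty>0$, its difference from $u_\infty$ tends to zero exponentially. Consequently the inequalities
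\[
u\cdot e_4\ge\tfrac12u_\infty\cdot e_4,\qquad|u|\le3M\,u\cdot e_4
\]
hold after a time independent of $u_0$. By taking $|u_0|$ large, we make them hold for all $s\ge0$.

Put $x(s)=\int_0^su$ and $W(s)=\int_0^sg\cdot u$. The function $W$ is bounded, because $\langle g\cdot u_\infty\rangle=0$ and $u-u_\infty$ is integrable. The curve $x$ is injective. Its arc between $x(s)$ and $x(s')$ has length at most $3M|x(s)-x(s')|$, and the variation of $g$ along this arc is at most $2\Lambda|x(s)-x(s')|$. So the extension theorem applies on $\Gamma=x([0,\infty))$ with $K=6M\Lambda$, and gives $F_0:\R^4\to\R$.

\paragraph{A bounded extension.}
For $r>0$, let $\chi_r$ be the indicator of the $2r$-neighborhood of $\Gamma$, mollified at scale $r$. It equals $1$ near $\Gamma$, vanishes beyond distance $3r$, and satisfies $|\nabla^j\chi_r|\lesssim r^{-j}$ for $j\le2$. Since $W$ and $g$ are bounded, for large $r$ we have $|F_0|\lesssim M\Lambda r^2$ and $|\nabla F_0|\lesssim M\Lambda r$ on its support. Replacing $F_0$ by $\chi_rF_0$, we may assume that $F_0$ and $\nabla F_0$ are bounded, still with $\operatorname{Lip}(\nabla F_0)\lesssim M\Lambda$.

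\paragraph{Removing critical points.}
Let $g_{\min}=\min|g|>0$. Take $\chi=\chi_r$ with $r$ now so small that $|\nabla F_0|\ge g_{\min}/2$ on $\operatorname{supp}\chi$. Let $\psi\in C_c^\infty((-2,2);[0,1])$ equal $1$ on $[-1,1]$. On $\R^4\times\R$ define
\[
F_1(x,\xi)=\psi(\xi/R)F_0(x)+\iota\xi\big(1-\chi(x)\psi(\xi)\big).
\]
Choose $\iota>0$ small and then $R\ge2$ large, so that
\[
\operatorname{Lip}(\nabla F_1)\lesssim M\Lambda,\qquad2\iota\sup|\nabla\chi|\le g_{\min}/4,\qquad\sup|\psi'|\,\sup|F_0|\le\iota R/2.
\]
Then $\nabla F_1(x(s),0)=(g(s),0)$. If $x\in\operatorname{supp}\chi$ and $|\xi|\le2$, then $|\nabla_xF_1|\ge g_{\min}/4$. At all other points $\partial_\xi F_1\ge\iota/2$. Thus $\inf|\nabla F_1|>0$. Also, $F_1=\iota\xi$ for $|\xi|\ge2R$.

\paragraph{The PL inequality.}
Let $B_1=\sup_{|\xi|\le2R}|F_1|\ge2\iota R$, and define
\[
\zeta(y)=y+\frac\Lambda{2\iota^2}(|y|-B_1)_+^2,\qquad F=\zeta\circ F_1=F_1+\frac\Lambda2\big(|\xi|-B_1/\iota\big)_+^2 .
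\]
The second expression shows that $\operatorname{Lip}(\nabla F)\lesssim M\Lambda$ and $\nabla F(x(s),0)=(g(s),0)$. Hence $(x(s),0)$ solves \eqref{eq:model} for $F$.

The function $\zeta$ is convex and $C^1$, with a unique minimizer, which lies in $(-\infty,-B_1)$. The quotient $\zeta'^2/(\zeta-\min\zeta)$ is positive and continuous away from that point. It equals $2\Lambda/\iota^2$ for $y<-B_1$ and tends to the same value as $y\to+\infty$. It is therefore bounded below by a positive constant. Since $F_1$ is onto, $\inf F=\min\zeta$. The identity $|\nabla F|^2=\zeta'(F_1)^2|\nabla F_1|^2$ now gives the PL inequality on $\R^5$.

Finally, the choices made after the extension depend only on $M$, $\Lambda$, $g_{\min}$, $\sup|g|$ and an upper bound for $|W|$. If $|g|$ is constant, then $v(s)=|g|^2\int_0^sH_2\ge c|g|^2$ for $s\ge1$, by the positivity of $H_2$ or by \eqref{eq:step}. The bounds on $u$, the choice of $u_0$, and the bound on $W$ are then uniform in $\epsilon'\in(0,1]$. So is the PL constant. \qed

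\end{document}
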